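# The Exact Minimax Risk on Sparse Low Rank Random Graphs: Where the Parameter Count Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant in the minimax risk of estimating the connectivity matrix of a sparse random bipartite graph, when this matrix has rank at most $r$ and entries in $[0,p]$. With $n$ vertices on each side, counting parameters suggests that the squared Frobenius risk is $2nrp$. We show that this is correct for $r\ll r_*$, where $r_*=d^{2/3}\vee d/\sqrt{\log(1/p)}$ and $d=np$. For $r_*\ll r\ll d$ the risk is $nrp$, so half of the parameters cost nothing. The reason is geometric: low rank matrices with bounded entries lie near a small family of affine subspaces of half the expected dimension. We find the optimal order of the distance in this approximation.

## 1 Introduction

Low rank models are a standard tool for network data, and their estimation error is usually explained by counting parameters. In this paper we ask whether the count is correct. We observe a bipartite graph with $n_1\ge n_2$ vertices on its two sides. Its *adjacency matrix* $A$ has independent entries

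$$A_{ij}\sim\mathrm{Bernoulli}(M_{ij}),\qquad (i,j)\in[n_1]\times[n_2].$$

The *connectivity matrix* $M$ belongs to the parameter space

$$\Theta=\{M\in[0,p]^{n_1\times n_2}:\operatorname{rank}(M)\le r\},\qquad 1\le r\le n_2,$$

and the minimax risk is $R=\inf_{\hat M}\sup_{M\in\Theta}\mathbb E\|\hat M-M\|_F^2$.

Zhou, Zhou, Li and Zhang [22] proved that the optimal rate is $(n_1rp)\wedge(n_1n_2p^2)$. The set $\Theta$ has dimension $r(n_1+n_2-r)$, and the variance of an edge can be about $p$. One therefore expects $R\sim(n_1+n_2)rp$ as long as $r$ is small compared with the degree bound $d=n_2p$. The lower bound in [22], however, varies only one factor of $M$, which accounts for $n_1r$ parameters. Can both factors be made hard to estimate at once, while all entries stay in $[0,p]$?

The answer depends on a critical rank that does not appear in the rate:

$$r_*=d^{2/3}\vee\frac{d}{\sqrt{\log(1/p)}}.$$

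Our main result is that, as $n_2\to\infty$ and $p\to0$,

$$R\sim\begin{cases}(n_1+n_2)\,rp, & r\ll r_*,\\ n_1\,rp, & r_*\ll r\ll d,\\ n_1n_2p^2/4, & r\gg d.\end{cases}\tag{1}$$

In the middle regime, the risk is the same as if the row space of $M$ were given to the statistician. We make no assumption on singular values, incoherence or the ratio $n_1/n_2$.

Minimax rates are known in several related models, including bounded matrices with small nuclear norm [5], Poisson matrices [17] and block models [12]. Like [22], these results hold up to unspecified constants. Constants have been studied for Gaussian noise of variance $\sigma^2$, without a bound on the entries. There the minimax risk is at least $r(n_1+n_2-r-1)\sigma^2$ for every rank [9, Theorem 9], and singular value shrinkage attains the parameter count asymptotically for fixed rank and fixed singular values [13]. Growing rank has been analyzed under particular priors [19, 15]. The lower bound in [9] shows that the middle regime of (1) cannot occur for unbounded matrices. To our knowledge, neither this regime nor the rank $r_*$ has appeared before.

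We use the following notation. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and its operator, Frobenius and nuclear norms are $\|X\|_{\rm op}$, $\|X\|_F$ and $\|X\|_*$. An unmarked norm is Euclidean. We write $I(\cdot\,;\cdot)$ for mutual information in nats, and $\operatorname{mmse}(x\mid Y)=\mathbb E\|x-\mathbb E[x\mid Y]\|^2$. The relations $a\ll b$ and $a\sim b$ mean $a/b\to0$ and $a/b\to1$. Constants $C$ are absolute unless a subscript shows a dependence.

Section 2 states the upper and lower bounds that give (1). Section 3 presents the covering theorem behind the middle regime, and Section 4 discusses open questions. All proofs are in the appendices.

## 2 Exact Risk of Matrix Estimation

### 2.1 Upper Bound

**Theorem 1.** *Suppose $n_2\to\infty$ and $p\to0$.*

*(a) If $r\ll d$, then $R\le(1+o(1))(n_1+n_2)rp$.*

*(b) If $r_*\ll r\ll d$, then $R\le(1+o(1))n_1rp$.*

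*(c) For every $r$, we have $R\le n_1n_2p^2/4$.*

**Remark 1.** If $d\to\infty$, then $r_*\ll d$. Hence the middle regime is present in every sparse graph with growing degree. For example, let $n_1=n_2=n$ and $p=(\log n)/n$. Then $R/(nrp)$ falls from 2 to 1 as the rank passes $(\log n)^{2/3}$.

### 2.2 Minimax Lower Bound

**Theorem 2.** *Suppose $n_2\to\infty$ and $p\to0$.*

*(a) If $r\ll r_*$, then $R\ge(1-o(1))(n_1+n_2)rp$.*

*(b) If $r\ll d$, then $R\ge(1-o(1))n_1rp$.*

*(c) If $r\gg d$, then $R\ge(1-o(1))n_1n_2p^2/4$.*

Since $r\ll r_*$ implies $r\ll d$, Theorems 1 and 2 together prove (1).

**Remark 2.** The construction suggests where $r_*$ comes from. We start from a block model and perturb both of its factors at the noise level. The product of the two perturbations is negligible in Frobenius norm, but it must still respect the bound on the entries. Its typical entry has order $pr/d$ in the square case. In our construction its largest entry exceeds this by a factor of about $\sqrt{r\wedge\log(1/p)}$. The largest entry thus reaches $p$ when $r$ has order $r_*$. Theorem 1(b) shows that no other construction avoids this obstacle.

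### 2.3 Comparison with Gaussian Models

For a set $\mathcal K$ of matrices, let $R_G(\mathcal K,\sigma^2)$ be the minimax squared Frobenius risk when $M\in\mathcal K$ is observed with independent $N(0,\sigma^2)$ noise in each entry. The next theorem transfers Gaussian upper bounds to the graph.

**Theorem 3.** *Let $0<\eta<1/2$, $p\le1/4$ and $\Theta\subset\mathcal K_1\cup\dots\cup\mathcal K_S$. Then*

$$R\le\frac{\max_s R_G\big(\mathcal K_s,\ p(1-\eta)^{-4}\big)}{(1-\eta)(1-p)^4}+C_\eta\,p\,(\log S+n_1rp).$$

Gaussian approximations are known for block models with a specified prior [8]. Theorem 3 is one-sided, but it covers all priors on $\Theta$. It also shows that choosing among $e^{o(n_1r)}$ sets adds only $o(n_1rp)$ to the risk.

## 3 Covering Low Rank Matrices with Bounded Entries

The next theorem is deterministic. Put $\ell=r\wedge\log(n_2/r)$.

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds when $n_1\ge n_2\ge C_\varepsilon r$. There are at most $e^{\varepsilon n_1r}$ affine subspaces of $\mathbb R^{n_1\times n_2}$, each of dimension at most $n_1r$, such that every $M\in[-1,1]^{n_1\times n_2}$ of rank at most $r$ is within nuclear norm distance*

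$$C_\varepsilon\sqrt{n_1n_2r}\;\ell^{-1/4}$$

*of one of them.*

The trivial bound on $\|M\|_*$ is $\sqrt{n_1n_2r}$, so the relative error is of order $\ell^{-1/4}$.

**Remark 3.** This order is optimal. Let $n_1=n_2=n$ and $r=o(n)$, and fix $c>0$. Suppose $e^{o(nr)}$ affine subspaces of dimension at most $(2-c)nr$ achieved distance $\tau=o(n\sqrt r\,\ell^{-1/4})$. Choose $p$ so that $d/(r\sqrt\ell)\to\infty$ slowly enough that $p\to0$ and $p\tau=o(r\sqrt d)$. Then $r\ll r_*$. Theorem 3 and Lemma 2 below would give $R\le(2-c+o(1))nrp$, contradicting Theorem 2(a).

**Proof Sketch of Theorem 4.** Let $M$ be random, and write $M_{ij}=\langle u_i,v_j\rangle$. Revealing a few of the $v_j$ makes a typical pair $(u_i,v_j)$ nearly independent. This is the pinning argument of [18, 20].

The main step is an uncertainty principle, Lemma 6. If two independent vectors have an inner product that is rarely large, then after $\varepsilon r$ nats are revealed about each, their remaining covariances satisfy $\operatorname{tr}(C_uC_v)\le C_\varepsilon/\ell$. Roughly speaking, in each of the $r$ latent directions only one factor is still uncertain. Freezing the other factor leaves an affine subspace of dimension at most $n_1r$.

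The proof of Lemma 6 uses two existing ideas. Weak Gaussian observations reduce covariance at a small cost in information, as in stochastic localization [11, 10]. Slightly correlating two Gaussian vectors shifts their inner product, as in lower bounds for the gap-Hamming problem [4, 14].

## 4 Discussion

### 4.1 Critical Ranks

We have not determined the constant when $r$ has the same order as $r_*$ or as $d$. In the first case, Theorems 1 and 2 place the risk asymptotically between $n_1rp$ and $(n_1+n_2)rp$.

### 4.2 Computation

Our upper bounds prove that estimators exist, but they do not give efficient algorithms. We do not know whether the risk $n_1rp$ can be attained in polynomial time in the middle regime.

## 5 Conclusion

We found the exact asymptotic minimax risk for sparse low rank bipartite graphs, outside two critical windows. The parameter count is correct below the rank $r_*$. Above it, the bound on the edge probabilities removes the cost of the smaller factor.

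## A Proof of Theorem 1

We use the following consequence of Gaussian concentration [7]. If $\Phi\ge0$ is an $L$-Lipschitz function of a standard Gaussian vector, then

$$\mathbb P(\Phi\le a)\ge e^{-b}\quad\Longrightarrow\quad(\mathbb E\Phi^2)^{1/2}\le a+CL\sqrt{b+1}.\tag{2}$$

The first lemma makes the fixed rank bound of [13] uniform.

**Lemma 1.** *Let $\mathcal K$ be the set of all $n_1\times n_2$ matrices of rank at most $r$. If $r=o(n_2)$, then $R_G(\mathcal K,\sigma^2)\le(1+o(1))(n_1+n_2)r\sigma^2$.*

*Proof.* The risk is proportional to $\sigma^2$, and it is nondecreasing in $n_1$ and $n_2$. We pass to a subsequence and enlarge the dimensions by an arbitrarily small multiple of $n_1$. We may then assume that $n_i=rm_i$ with integers $m_i\to\infty$, that $m_2/m_1\to\beta\in(0,1)$, and that $\sigma^2=1/n_1$.

Let $f_*(y)=y^{-1}\sqrt{(y^2-1-\beta)^2-4\beta}$ for $y\ge1+\sqrt\beta$, and $f_*(y)=0$ otherwise. Fix $\delta>0$ and put $f=(f_*-\delta)_+$. This function has a finite Lipschitz constant $L$ and vanishes on $[0,y_0]$ for some $y_0>1+\sqrt\beta$. Our estimator applies $f$ to the singular values. Its loss under noise $Z$ is $\Lambda(M,Z)=\|f(M+Z)-M\|_F$.

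**Stability.** For symmetric matrices $X,X'$ with eigenpairs $(\lambda_i,w_i)$ and $(\lambda_j',w_j')$, we have

$$\|f(X)-f(X')\|_F^2=\sum_{i,j}(f(\lambda_i)-f(\lambda_j'))^2\langle w_i,w_j'\rangle^2.$$

Each term is at most $L^2(w_i^\top(X-X')w_j')^2$, and it vanishes if $f(\lambda_i)=f(\lambda_j')=0$. Apply this to symmetric dilations, with $f$ extended as an odd function. It follows that $Y\mapsto f(Y)$ is $L$-Lipschitz in Frobenius norm, and that

$$\|f(Y)-f(Y')\|_F\le L\sqrt{2r}\,\|Y-Y'\|_{\rm op}\tag{3}$$

if $f(Y)$ and $f(Y')$ have rank at most $r$. By Weyl's inequality, $f(M+Z)$ has rank at most $r$ when $\|Z\|_{\rm op}\le y_0$.

**Rank one.** Let $Z_0$ be $m_1\times m_2$ with independent $N(0,1/m_1)$ entries, and fix $s\ge0$. We use the limits from [1], as stated in [13, Lemmas 1 and 2].

If $s\le\beta^{1/4}$, the top singular value of $se_1e_1^\top+Z_0$ tends to $1+\sqrt\beta$, so the squared loss tends to $s^2\le1$. If $s>\beta^{1/4}$, it tends to $y$ with $y^2=s^2+1+\beta+\beta/s^2$, and the product of the two cosines with $e_1$ tends to $f_*(y)/s$. The squared loss then tends to

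$$s^2-f_*(y)^2+(f(y)-f_*(y))^2\le1+\beta+\delta^2,$$

because $f_*(y)^2\ge y^2-2(1+\beta)$. By stability, the convergence is uniform for bounded $s$.

For large $s$ and $\|Z_0\|_{\rm op}\le y_0$, the top singular component equals $se_1e_1^\top$, plus the first row and column of $Z_0$, plus an error $O(1/s)$. That row and column have squared norm tending to $1+\beta$. Also $|f(y)-y|\le\delta+O(1/y)$. Thus, with probability tending to one,

$$\sup_{s\ge0}\Lambda(se_1e_1^\top,Z_0)\le\sqrt{1+\beta}+2\delta.\tag{4}$$

**General rank.** By rotation invariance, take $M=e_1e_1^\top\otimes\operatorname{diag}(s_1,\dots,s_r)$. With $Z'=Z_0\otimes\mathbf I_r$, the matrix $M+Z'$ is a direct sum of $r$ rank one problems. So (4) gives $\Lambda(M,Z')\le\sqrt r(\sqrt{1+\beta}+2\delta)$.

We claim that rotations fixing the first $r$ coordinates bring $Z'$ within $o(1)$ of the true noise $Z$ in operator norm, in probability. Split both matrices into blocks after row and column $r$. Both upper left blocks have norm $o(1)$. Diagonalize both lower right blocks, using rotations of the form $O\otimes\mathbf I_r$ for $Z'$. By independence, this does not change the laws of the other blocks.

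By the Marchenko–Pastur law and the extreme singular value bounds in [7], the two ordered diagonals are uniformly close to the quantiles of one distribution, whose support is $[1-\sqrt\beta,1+\sqrt\beta]$. Divide the diagonal into $J$ consecutive groups of nearly equal size, each size a multiple of $r$. Replace the values in each group by one constant, the same for both matrices. The error vanishes as $m_2\to\infty$ and then $J\to\infty$.

For each group, place the corresponding rows of $Z_{21}$ and $Z_{12}^\top$ side by side. The result has $2r$ columns, and its Gram matrix is $(\beta/J)\mathbf I+o(1)$ in operator norm [7]. The same is true for $Z'$, so a rotation matches the two up to $o(1)$. Applying it to both the rows and the columns of the group preserves the scalar diagonal block. The last $n_1-n_2$ rows of $Z_{21}$ and of $Z_{21}'$ have Gram matrix $(1-\beta)\mathbf I+o(1)$, and are matched in the same way. This proves the claim.

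These rotations preserve $\Lambda(M,\cdot)$. By (3), $\Lambda(M,Z)\le\sqrt r(\sqrt{1+\beta}+3\delta)$ with probability tending to one, uniformly in $M$. Apply (2) with Lipschitz constant $L/\sqrt{n_1}$, and let $\delta\to0$. ∎

**Lemma 2.** *Let $\mathcal K$ consist of the matrices within nuclear norm distance $\tau$ of an affine subspace of dimension $D$. Then $R_G(\mathcal K,\sigma^2)\le D\sigma^2+8\tau\sigma\sqrt{n_1}$.*

*Proof.* Project $M+Z$ onto the closed convex set $\mathcal K$, and let $\Delta$ be the error. Let $\Pi$ be the orthogonal projection onto the direction space of the affine subspace. The error is an element of this space plus a matrix of nuclear norm at most $2\tau$. Hence

$$\|\Delta\|_F^2\le\langle Z,\Delta\rangle\le\|\Pi Z\|_F\|\Delta\|_F+2\tau\|Z-\Pi Z\|_{\rm op},$$

which gives $\|\Delta\|_F^2\le\|\Pi Z\|_F^2+4\tau\|Z-\Pi Z\|_{\rm op}$. Since $\Pi Z$ is centered and independent of $Z-\Pi Z$, Jensen's inequality gives $\mathbb E\|Z-\Pi Z\|_{\rm op}\le\mathbb E\|Z\|_{\rm op}\le2\sigma\sqrt{n_1}$. ∎

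We now prove Theorem 1. Part (c) follows from the constant estimate $p/2$. Part (a) follows from Theorem 3 with $S=1$ and Lemma 1, on letting $\eta\to0$.

For part (b), we have $n_2/r\ge1/p$ eventually. Thus $\ell\ge r\wedge\log(1/p)$, and $r\gg r_*$ gives $r\sqrt\ell\gg d$. Theorem 4, scaled by $p$, covers $\Theta$ by at most $e^{\varepsilon n_1r}$ sets of the form in Lemma 2, with $D\le n_1r$ and

$$\frac{\tau\sqrt{n_1p}}{n_1rp}=C_\varepsilon\Big(\frac{d}{r\sqrt\ell}\Big)^{1/2}\to0.$$

Theorem 3 yields $\limsup R/(n_1rp)\le(1-\eta)^{-5}+C_\eta\varepsilon$. Let $\varepsilon\to0$ and then $\eta\to0$. ∎

## B Proof of Theorem 2

The next lemma uses the tensorization argument for the less noisy order on channels; see [16].

**Lemma 3.** *Let $\theta$ be a bounded random vector. Given $\theta$, let the variables $B_e$ and $Y_e$ be independent with means $\theta_e$. Suppose each $B_e$ takes two fixed values and $\operatorname{Var}(Y_e\mid\theta)\le\operatorname{Var}(B_e\mid\theta)$. Then $\operatorname{mmse}(\theta\mid Y)\le\operatorname{mmse}(\theta\mid B)$.*

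*Proof.* Replace $B_e$ by $Y_e$ for one $e$ at a time, and condition on all the other observations. Every function of $B_e$ is affine. So observing $B_e$ lowers the expected variance of a coordinate $\theta_k$ by exactly $\operatorname{Cov}(\theta_k,\theta_e)^2/\operatorname{Var}(B_e)$. By linear regression, observing $Y_e$ lowers it by at least $\operatorname{Cov}(\theta_k,\theta_e)^2/\operatorname{Var}(Y_e)$. The law of total variance gives $\operatorname{Var}(Y_e)\le\operatorname{Var}(B_e)$. ∎

**Part (a).** Setting fewer than $r$ rows and columns to zero, we may assume $n_i=rm_i$. Put $\omega=pm_2=d/r\to\infty$. Along subsequences, either $\sqrt r\ll\omega$ or $\log(1/p)\ll\omega^2$. Choose $K\to\infty$ so slowly that $K^2\ll\omega$ and

$$K^2\sqrt r\ll\omega\qquad\text{or}\qquad K^2\log(1/p)\ll\omega^2.\tag{5}$$

Fix $T>0$ and $0<\eta<1/20$. Let $\sigma^2=(1-10\eta)p(1-p)$, and let $\Theta'$ consist of the matrices in $\Theta$ whose entries are at least $(1-10\eta)p$.

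We first construct a block model. Let $H$ be the $r\times r$ matrix with first column $\mathbf 1$ and $H_{ik}=\sqrt2\cos(\pi(2i-1)(k-1)/(2r))$ for $k\ge2$. Then $H^\top H=r\mathbf I$. Put $c=(1-5\eta)/\eta$ and $B=\eta pH(\mathbf I+ce_1\mathbf 1^\top)$. The entries of $B$ are within $2\eta p$ of $(1-5\eta)p$, and

$$\|B^{-\top}y\|=\frac1{\eta pr}\Big\|H\Big(y-\frac{c}{1+c}y_1\mathbf 1\Big)\Big\|\le\frac{2\|y\|_\infty}{\eta p}.\tag{6}$$

Let $U=\mathbf I_r\otimes\mathbf 1_{m_1}/\sqrt{m_1}$, $V=\mathbf I_r\otimes\mathbf 1_{m_2}/\sqrt{m_2}$ and $\Gamma=\sqrt{m_1m_2}B^\top$. Every entry of $M_0=U\Gamma V^\top$ is an entry of $B$.

Next we perturb both factors. Let $X\in\mathbb R^{n_1\times r}$ and $Y\in\mathbb R^{n_2\times r}$ have independent $N(0,T^2\sigma^2)$ entries, and put $Q=X\Gamma^{-1}Y^\top$. The matrix

$$(U+X\Gamma^{-1})(\Gamma V^\top+Y^\top)=M_0+XV^\top+UY^\top+Q\tag{7}$$

has rank at most $r$. With probability $e^{-o(n_1r)}$, all entries of $X$ and $Y$ are at most $K\sqrt p$ in absolute value. In that case the entries of $XV^\top$ and $UY^\top$ are at most $Kp/\sqrt\omega\le\eta p$ in absolute value.

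Condition on such a $Y$. By (6), its rows satisfy $\|\Gamma^{-1}y_j\|\le2K\sqrt p/(\eta\omega)$. Hence $Q_{ij}$ is centered Gaussian with standard deviation at most $\xi=2KTp/(\eta\omega)$. Consider the following symmetric convex constraints on $X$:

$$\max_{i,k}|X_{ik}|\le K\sqrt p,\qquad\|Q\|_F^2\le2n_1n_2\xi^2,\qquad|Q_{ij}|\le\eta p\ \text{ for all }i,j.$$

The first has probability $e^{-o(n_1r)}$, and the second has probability at least $1/2$. In the first case of (5), the first constraint implies the third by Cauchy–Schwarz. In the second case, each inequality $|Q_{ij}|\le\eta p$ fails with probability at most

$$2\exp\big(-\eta^4\omega^2/(8K^2T^2)\big)=o(p/\omega)=o(r/n_2).$$

Symmetric convex sets are positively correlated under a centered Gaussian measure [21]. So in both cases all the constraints hold together with probability $e^{-o(n_1r)}$.

On this event the matrix (7) lies in $\Theta'$, and $\|Q\|_F^2=o(n_1rp)$ because $K^2\ll\omega$. Let $M$ be a nearest point of $\Theta'$ to $M_0+XV^\top+UY^\top$. Its law is our prior. The distance between these two matrices is a $\sqrt2$-Lipschitz function of $(X,Y)$, so by (2) its mean square is $o(n_1rp)$.

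The matrix $\theta=(\mathbf I-UU^\top)XV^\top+UY^\top$ is isotropic Gaussian, with variance $T^2\sigma^2$, on a subspace of dimension $D=r(n_1+n_2-r)$. Since $\mathbb E\|U^\top X\|_F^2=r^2T^2\sigma^2$, we obtain

$$\mathbb E\|M-M_0-\theta\|_F^2=o(D\sigma^2).\tag{8}$$

Let $W$ be $M$ plus independent $N(0,\sigma^2)$ noise. We use two standard facts [6]. A Gaussian channel of dimension $k$ and total input power $P$ carries at most $\frac k2\log(1+P/(k\sigma^2))\le P/(2\sigma^2)$ nats. Also, any estimate of $\theta$ from $W$ has risk at least $DT^2\sigma^2e^{-2I(\theta;W)/D}$. Apply the first fact to the subspace and to its orthogonal complement. By (8),

$$I(\theta;W)\le I(M;W)\le\tfrac D2\log(1+T^2)+o(D).$$

The second fact and (8) now give $\operatorname{mmse}(M\mid W)\ge(T^2/(1+T^2)-o(1))D\sigma^2$. On $\Theta'$ we have $M_{ij}(1-M_{ij})\ge\sigma^2$, so Lemma 3 gives

$$R\ge\operatorname{mmse}(M\mid A)\ge\operatorname{mmse}(M\mid W).$$

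Let $T\to\infty$ and $\eta\to0$.

**Part (b).** Repeat the argument with $Y=0$, $\theta=XV^\top$ and $D=n_1r$. Then $Q=0$, so only $\omega\to\infty$ is needed. Here $\Theta'$ may be restricted to matrices whose rows lie in the column space of $V$. The bound therefore holds even when this space is known.

**Part (c).** Divide the columns into $r$ groups of size at most $\lceil n_2/r\rceil$. Independently for each row and group, set all the entries to $0$ or all to $p$, with equal probability. In a group of size $m$, the Bayes risk per entry is $p^2a/(2+2a)$, where $a=(1-p)^m\ge1-d/r-p\to1$. ∎

## C Proof of Theorem 3

We first compare Poisson and Gaussian observations. Let $\lambda$ be a finitely supported random vector with entries in $(0,p]$, and let $G$ be standard Gaussian. We claim that

$$\operatorname{mmse}(\lambda\mid\mathrm{Poisson}(\lambda))\le\operatorname{mmse}(\lambda\mid\lambda+\sqrt p\,G).\tag{9}$$

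By sufficiency, one $\mathrm{Poisson}(\lambda_e)$ observation is equivalent to $k$ independent copies of $k\cdot\mathrm{Poisson}(\lambda_e/k)$. These have mean $\lambda_e$ and variance at most $kp$. By Lemma 3, the error does not decrease if we replace them by variables with mean $\lambda_e$ and values $\pm\sqrt{kp+p^2}$. As $k\to\infty$, the averages of the new variables converge in law to $\lambda+\sqrt p\,G$. The Gaussian posterior mean is bounded and continuous, and applying it to these averages proves (9).

The next lemma is a standard PAC-Bayes argument [3].

**Lemma 4.** *Let $\theta,F$ be jointly distributed vectors with entries in $[0,p]$. Given $\theta$, let $B_e\sim\mathrm{Bernoulli}(\theta_e)$ independently. For $0<\eta<1$,*

$$(1-\eta)\operatorname{mmse}(\theta\mid B)\le\mathbb E\|F-\theta\|^2+\frac{4p}{\eta}I(\theta;F).$$

*Proof.* Let $\pi$ be the law of $F$, let $b=\eta/(4p)$, and define $\hat\rho(df)\propto e^{-b\|B-f\|^2}\pi(df)$. Fix $\theta$, and let $\rho$ be the conditional law of $F$. Put $h(f)=\|f-\theta\|^2$ and $\xi(f)=2\langle B-\theta,f-\theta\rangle$. The Gibbs variational principle gives

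$$\mathbb E\big[b\hat\rho(h-\xi)+\mathrm{KL}(\hat\rho\|\pi)\big]\le b\rho(h)+\mathrm{KL}(\rho\|\pi).$$

For $|s|\le1$ we have $\mathbb Ee^{s(B_e-\theta_e)}\le e^{ps^2}$. Hence $\mathbb Ee^{b(\xi(f)-\eta h(f))}\le1$ for every $f$. The same principle and Jensen's inequality give

$$\mathbb E\big[b\hat\rho(\xi-\eta h)-\mathrm{KL}(\hat\rho\|\pi)\big]\le0.$$

Add the two inequalities and average over $\theta$. The mean of $\hat\rho$ is an estimator with loss at most $\hat\rho(h)$. ∎

We now prove Theorem 3. By the minimax theorem, it suffices to bound $\operatorname{mmse}(M\mid A)$ for each finitely supported prior on $\Theta$. Let $s$ be the least index with $M\in\mathcal K_s$. We index entries by $e$.

**Splitting the graph.** Put $t=1-\eta$ and $x_e=\eta p+tM_e\in[\eta p,p]$. Draw $B_e\sim\mathrm{Bernoulli}(\eta p+tA_e)$, and obtain $Y$ by keeping each edge of $B$ with probability $t$. Given $x$, we have $B_e\sim\mathrm{Bernoulli}(x_e)$ and $Y_e\sim\mathrm{Bernoulli}(tx_e)$.

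The matrix $tx$ has rank at most $r+1$ and entries in $[0,p]$. By [22, Theorem 1], it can be estimated from $Y$ with squared error at most $Cn_1rp$, with probability at least $1-1/n_1$. Clipping this estimate to $[0,p]$ shows that $\operatorname{mmse}(x\mid Y)\le Cn_1rp$.

Let $q_e$ and $w_e$ be the conditional mean and variance of $x_e$ given all entries of $Y$ except $Y_e$. Then $w_e\le pq_e$. So observing $Y_e$ lowers the expected variance by $tw_e^2/(q_e(1-tq_e))\le w_e/2$. It follows that

$$\Delta:=\sum_e\mathbb E\big[Y_e(x_e-q_e)^2\big]\le p\sum_e\mathbb Ew_e\le2p\operatorname{mmse}(x\mid Y)\le Cn_1rp^2.\tag{10}$$

**An oracle estimate.** Where $Y_e=1$, draw $J_e\sim\mathrm{Poisson}(tx_e)$, and set $P_e=J_e+1$ with probability $1/(J_e+1)$. In all other cases set $P_e=0$. For $k\ge1$ we have $\mathbb P(P_e=k\mid x)=e^{-tx_e}(tx_e)^k/k!$. Thus the $P_e$ are independent $\mathrm{Poisson}(tx_e)$ variables given $x$.

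Let $F=\mathbb E[x\mid P,s]$. Apply (9) conditionally on $s$. Since $tx_e=t\eta p+t^2M_e$, we get

$$\mathbb E\|F-x\|^2\le t^2\max_sR_G(\mathcal K_s,pt^{-4}).\tag{11}$$

The inequality $\mathrm{KL}(\mathrm{Poisson}(a)\|\mathrm{Poisson}(b))\le(a-b)^2/b$ and the bound $q_e\ge\eta p$ give

$$I(x;F\mid Y)\le\log S+I(x;J\mid Y)\le\log S+\Delta/(\eta p).\tag{12}$$

**Removing the oracle.** Given $(x,Y)$, the variables $B_e$ with $Y_e=0$ are independent $\mathrm{Bernoulli}(\phi(x_e))$, where $\phi(z)=\eta z/(1-tz)$. On $[0,p]$ we have $\phi\le p$ and $\eta\le\phi'\le\eta(1-p)^{-2}$. Conditionally on $Y$, apply Lemma 4 on these entries to $\phi(x)$ and $\phi(F)$, and map the estimate back by $\phi^{-1}$. Where $Y_e=1$, estimate $x_e$ by $q_e$. The resulting estimate $\hat x$ depends only on $(Y,B)$, and

$$\mathbb E\|\hat x-x\|^2\le\Delta+\frac1{1-\eta}\Big(\frac{\mathbb E\|F-x\|^2}{(1-p)^4}+\frac{4p}{\eta^3}I(x;F\mid Y)\Big).$$

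Finally, $\operatorname{mmse}(M\mid A)\le t^{-2}\mathbb E\|\hat x-x\|^2$. Inserting (10), (11) and (12) completes the proof. ∎

## D Proof of Theorem 4

We begin with two facts from linear algebra.

**Lemma 5.** *Let $A_1,A_2,B_1,B_2$ be positive definite $r\times r$ matrices.*

*(a) There is an invertible $T$ with $TA_1T^\top=T^{-\top}A_2T^{-1}=\operatorname{diag}(\sigma_k(A_1^{1/2}A_2^{1/2}))$. This diagonal matrix has trace at most $\sqrt{r\operatorname{tr}(A_1A_2)}$.*

*(b) Put $\alpha_k=\sigma_k(A_1^{1/2}B_2^{1/2})$ and $\beta_k=\sigma_k(B_1^{1/2}A_2^{1/2})$. Then*

$$\sum_{k=1}^r(\alpha_k\wedge\beta_{r+1-k})\le\sqrt r\,\big[\operatorname{tr}(A_1A_2)\operatorname{tr}(B_1B_2)\big]^{1/4}.$$

*Proof.* (a) Take a singular value decomposition $A_1^{1/2}A_2^{1/2}=ODO'$, and put $T=D^{1/2}O^\top A_1^{-1/2}$. The trace bound is Cauchy–Schwarz.

(b) Put $P=A_1^{1/2}B_2^{1/2}$, $Q=B_1^{1/2}A_2^{1/2}$, $E=A_1^{1/2}A_2^{1/2}$ and $F=B_1^{1/2}B_2^{1/2}$. Then $E=PF^{-1}Q$. A square matrix has the same singular values as its transpose, so $F^{-1}Q=O_1Q^\top F^{-\top}O_2$ for some orthogonal $O_1,O_2$. Therefore $PO_1Q^\top=EO_2^\top F^\top$.

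The Gelfand–Naimark and Lidskii inequalities [2, Section III.4] state that, for invertible $X,Y$,

$$\big(\log\sigma_k(X)\sigma_{r+1-k}(Y)\big)_k\prec\big(\log\sigma_k(XY)\big)_k\prec\big(\log\sigma_k(X)\sigma_k(Y)\big)_k,$$

where $\prec$ denotes majorization. Since $x\mapsto e^{x/2}$ is convex,

$$\sum_k\sqrt{\alpha_k\beta_{r+1-k}}\le\sum_k\sqrt{\sigma_k(E)\sigma_k(F)}\le\sqrt{\|E\|_*\|F\|_*}.$$

Now use the trace bound in (a). ∎

The next lemma is the uncertainty principle. A *channel* for $u$ is a conditional law of an output $H$ given $u$. We call $C_u=\mathbb E\operatorname{Cov}(u\mid H)$ its *residual covariance*.

**Lemma 6.** *Let $u,v\in\mathbb R^r$ be independent and finitely supported. Suppose $\mathbb E\langle u,v\rangle^2\le1$ and $\mathbb P(|\langle u,v\rangle|>1)\le e^{-\lambda}$, where $0<\lambda\le r$. For every $0<\varepsilon<1$ there are channels $u\to H$ and $v\to H'$ with*

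$$I(u;H)\le\varepsilon r,\qquad I(v;H')\le\varepsilon r,\qquad\operatorname{tr}(C_uC_v)\le C\varepsilon^{-4}/\lambda.$$

*Proof.* We start from constant outputs and add observations in rounds. For the current channels, put

$$q=\operatorname{tr}(C_uC_v),\qquad N=\sqrt{rq},\qquad\rho_0=\tfrac16\sqrt{\lambda/r},\qquad z=\rho_0N.$$

We show that if $z\ge1$, one round divides $z$ by at least two, and adds at most $14r/\sqrt z$ to each mutual information. Repeating while $z>(50/\varepsilon)^2$ then costs at most $\varepsilon r$, by summing a geometric series. At the end, $q=36z^2/\lambda\le C\varepsilon^{-4}/\lambda$.

**The new observations.** Replacing $(u,v)$ by $(Tu,T^{-\top}v)$ preserves $\langle u,v\rangle$ and $q$. Apply Lemma 5(a) after adding small multiples of $\mathbf I$ to $C_u$ and $C_v$. We may thus assume $\operatorname{tr}C_u\le2N$ and $\operatorname{tr}C_v\le2N$.

Add to $H$ the process $(tu+W_t)_{t\le\gamma}$, where $W$ is an independent Brownian motion and $\gamma$ is chosen below. Do the same for $v$, independently. Each mutual information increases by at most $(\gamma/2)\cdot2N=\gamma N$. Let $q'$ be the new value of $q$.

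Let $\hat u_t$ and $C_u(t)$ be the posterior mean and the residual covariance at time $t$. The process $W_t+\int_0^t(u-\hat u_s)\,ds$ is a continuous martingale in the filtration generated by $H$ and the observations. By Lévy's characterization, it is a Brownian motion independent of $H$. Let $g$ be its value at time $\gamma$, divided by $\sqrt\gamma$. Then $g$ is standard Gaussian. Since $C_u(t)$ decreases in $t$,

$$\mathbb E[ug^\top]=\gamma^{-1/2}\int_0^\gamma C_u(t)\,dt\succeq\sqrt\gamma\,C_u(\gamma).\tag{13}$$

Since $g$ is independent of $H$, we have $\mathbb E[u\mid g]-\mathbb Eu=\mathbb E\big[u-\mathbb E[u\mid H]\,\big|\,g\big]$. Hence

$$\mathbb E\big\|\mathbb E[u\mid g]-\mathbb Eu\big\|^2\le2N.\tag{14}$$

Define $g'$ from $v$ in the same way.

**A correlated coupling.** Put $\rho=\rho_0/\sqrt z\le1/6$. Define a law $\mathbb P_\rho$ as follows. Draw standard Gaussian vectors $g,g'$ that are jointly Gaussian with cross-covariance $\rho\mathbf I$. Then draw $u$ given $g$ and $v$ given $g'$ independently, from their original conditional laws.

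Expand $\mathbb E[u\mid g]$ and $\mathbb E[v\mid g']$ in Hermite polynomials. In $\mathbb E_\rho\langle u,v\rangle$, the terms of degree $k$ carry the factor $\rho^k$. Degree zero contributes $\langle\mathbb Eu,\mathbb Ev\rangle\ge-1$. Degree one contributes at least $\rho\gamma q'$, by (13). The remaining terms total at most $2N\rho^2$ in absolute value, by (14). Thus

$$\mathbb E_\rho\langle u,v\rangle\ge-1+\rho\gamma q'-2N\rho^2.$$

Let $L$ be the density of $\mathbb P_\rho$ with respect to the original law $\mathbb P_0$. It depends only on $(g,g')$, and a Gaussian integral gives

$$\mathbb E_0L^4=(1-\rho^2)^{-3r/2}(1-9\rho^2)^{-r/2}\le e^{8r\rho^2}.$$

Hölder's inequality with exponents $4,2,4$ now gives

$$\mathbb E_\rho\langle u,v\rangle\le1+\mathbb E_0\big[L\,|\langle u,v\rangle|\,\mathbf 1\{|\langle u,v\rangle|>1\}\big]\le1+e^{2r\rho^2-\lambda/4}\le2.$$

The two bounds imply $\gamma q'\le3/\rho+2N\rho$. Choose $\gamma=4(3/\rho+2N\rho)/q$. Then $q'\le q/4$, so $z$ is at least halved. The cost is

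$$\gamma N=\frac{12r}{\rho N}+8r\rho\le\frac{14r}{\sqrt z}.\qquad∎$$

We now prove Theorem 4. Let $0<\varepsilon<1$ and put $\delta=\sqrt{r/n_2}$. By the choice of $C_\varepsilon$, we may assume that $\delta$ is small in terms of $\varepsilon$. Note that $\ell\ge1$ and $\delta\le e^{-\ell/2}$. Call a matrix *admissible* if it has entries in $[-1,1]$ and rank at most $r$.

Draw a matrix uniformly from any finite set $\mathcal N$ of admissible matrices. Factor it as $U_0V_0^\top$, with $U_0^\top U_0=n_1\mathbf I_r$ and $\|V_0\|_F^2\le n_2$. Permute the rows of $U_0$ and of $V_0$ uniformly and independently, and call the resulting product $M$. In Steps 1 to 4 we construct a random affine subspace $\mathcal L$ of dimension at most $n_1r$ such that

$$I(M;\mathcal L)\le3\varepsilon n_1r,\qquad\mathbb E\operatorname{dist}_*(M,\mathcal L)\le\tau:=C_\varepsilon\sqrt{n_1n_2r}\,\ell^{-1/4}.\tag{15}$$

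Here $\operatorname{dist}_*$ is the distance in nuclear norm.

**Step 1: rounding.** Round each entry of $U_0$ to a neighboring point of $\delta\mathbb Z$, and each entry of $V_0$ to a neighboring point of $\delta r^{-1/2}\mathbb Z$. Do this independently and without bias. Call the results $U,V$, with rows $u_i,v_j$. The rows of $U_0$ and $V_0$ have mean squared norms at most $r$ and $1$, respectively. Therefore

$$\mathbb E(\langle u_i,v_j\rangle-M_{ij})^2\le\delta^2/4+\delta^2/4+\delta^4/16\le\delta^2.$$

It follows that

$$\mathbb P(|\langle u_i,v_j\rangle|>2)\le\delta^2,\qquad\mathbb E\|UV^\top-M\|_*\le\delta\sqrt{2n_1n_2r}.\tag{16}$$

The integer vectors $u_i/\delta$ and $\sqrt r\,v_j/\delta$ have mean squared norm at most $2r/\delta^2$. So each has entropy at most $h=Cr\log(1/\delta)$.

**Step 2: pinning.** Let $m=\lceil\delta n_2\rceil$. By the chain rule, $\sum_{j\le m}I(u_1;v_j\mid v_1,\dots,v_{j-1})\le h$. Hence there is $j_0\le m$ such that $Z=(v_1,\dots,v_{j_0-1})$ satisfies

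$$I(u_1;v_{j_0}\mid Z)\le h/m\le C\delta\log(1/\delta).\tag{17}$$

The entropy of $Z$ is at most $\delta n_2h\le\varepsilon n_1r$.

Given $Z$, all the $u_i$ have a common law $\mu$, and the $v_j$ with $j\ge j_0$ have a common law $\nu$. The rounding errors in $U$ remain independent and centered given $(U_0,Z)$. Also $\|V\|_F\le(1+\delta)\sqrt{n_2}$ always holds. Averaging over rows gives

$$\mathbb E_\mu uu^\top\preceq2\mathbf I,\qquad\mathbb E_\nu\|v\|^2\le2,\qquad\mathbb E_{\mu\otimes\nu}\langle u,v\rangle^2\le4.$$

For any event $E$ and laws $P,Q$, the Gibbs variational principle applied to $-\mathbf 1_E$ gives $Q(E)\le2P(E)+2\mathrm{KL}(P\|Q)$. Let $\zeta(Z)=(\mu\otimes\nu)(|\langle u,v\rangle|>2)$. By (16) and (17), $\mathbb E\zeta\le C\delta\log(1/\delta)\le\delta^{2/3}$. Thus $\zeta\le\delta^{1/3}\le e^{-\ell/6}$, except with probability at most $\delta^{1/3}$.

**Step 3: weak observations.** If $\zeta\le\delta^{1/3}$, take the channels from Lemma 6, applied to $(u/2,v)$ under $\mu\otimes\nu$ with $\lambda=\ell/6$. Otherwise take constant channels, for which $\operatorname{tr}(C_uC_v)\le4$. The residual covariances of $u$ and $v$ depend on $Z$, and

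$$\mathbb E\operatorname{tr}(C_uC_v)\le C_\varepsilon/\ell.\tag{18}$$

Pass every $u_i$, and every $v_j$ with $j\ge j_0$, through its channel independently. Let $\mathcal H$ consist of $Z$ and all the outputs. The information carried by independent channels is at most the sum of their individual informations. Hence

$$I(M;\mathcal H)\le\varepsilon n_1r+(n_1+n_2)\varepsilon r\le3\varepsilon n_1r.$$

**Step 4: the subspace.** Replace each row of $U$ and $V$ by its conditional mean given $Z$ and its own output. Keep the rows in $Z$ unchanged. This gives matrices $\bar U,\bar V$ determined by $\mathcal H$. With $X=U-\bar U$ and $Y=V-\bar V$,

$$UV^\top=\bar U\bar V^\top+X\bar V^\top+\bar UY^\top+XY^\top.\tag{19}$$

Until the last paragraph of this step, expectations are conditional on $Z$. Put

$$A_1=C_u+\kappa\mathbf I,\quad A_2=C_v+\kappa\mathbf I,\quad B_1=2\mathbf I,\quad B_2=\mathbb E[V^\top V]/n_2+\kappa\mathbf I.$$

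Choose $\kappa>0$ so small that $\operatorname{tr}B_2\le2$ and $q:=\operatorname{tr}(A_1A_2)\le\operatorname{tr}(C_uC_v)+1/\ell$. By the definition of the residual covariances and Jensen's inequality,

$$\mathbb EX^\top X\preceq n_1A_1,\quad\mathbb EY^\top Y\preceq n_2A_2,\quad\mathbb E\bar U^\top\bar U\preceq n_1B_1,\quad\mathbb E\bar V^\top\bar V\preceq n_2B_2.$$

Define $\alpha_k,\beta_k$ as in Lemma 5(b), and take $T$ from Lemma 5(a) for the pair $(A_1,B_2)$. Expanding by columns, $X\bar V^\top=(XT^\top)(\bar VT^{-1})^\top$ is a sum of $r$ terms of rank at most one. By Cauchy–Schwarz, the $k$th term has expected nuclear norm at most $\sqrt{n_1n_2}\,\alpha_k$. Its right factor is determined by $\mathcal H$, so the term lies in a known linear space of dimension at most $n_1$.

In the same way, $\bar UY^\top$ is a sum of $r$ terms. The $k$th has expected nuclear norm at most $\sqrt{n_1n_2}\,\beta_k$ and lies in a known linear space of dimension at most $n_2$. The same expansion also gives $\mathbb E\|XY^\top\|_*\le\sqrt{n_1n_2rq}$.

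Let $a$ be the number of indices $k$ with $\alpha_k>\beta_{r+1-k}$. By monotonicity, these indices are $1,\dots,a$. Let $\mathcal L$ be $\bar U\bar V^\top$ plus the linear spaces of the first $a$ terms of $X\bar V^\top$ and the first $r-a$ terms of $\bar UY^\top$. Then $\mathcal L$ is determined by $\mathcal H$, and

$$\dim\mathcal L\le n_1a+n_2(r-a)\le n_1r.$$

The omitted coefficients sum to $\sum_k(\alpha_k\wedge\beta_{r+1-k})$. Since $\operatorname{tr}(B_1B_2)\le4$, Lemma 5(b) and (19) give

$$\mathbb E\big[\operatorname{dist}_*(UV^\top,\mathcal L)\mid Z\big]\le\sqrt{n_1n_2r}\,\big(\sqrt2\,q^{1/4}+q^{1/2}\big).$$

Now average over $Z$, using (18) and Jensen's inequality, and add the rounding error from (16). This proves (15).

**Step 5: covering.** By (15), the event $\operatorname{dist}_*(M,\mathcal L)\le2\tau$ has probability at least $1/2$. Let $\varphi$ be its probability when $\mathcal L$ is replaced by an independent copy. The data processing inequality gives $I(M;\mathcal L)\ge\frac12\log(1/\varphi)-\log2$, so $\varphi\ge\frac14e^{-6\varepsilon n_1r}$. Fix a favorable value of the copy and of the two permutations, and undo the permutations. We obtain one affine subspace that is within $2\tau$ of at least a fraction $\varphi$ of $\mathcal N$.

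Remove these matrices and repeat on the remaining set. At most $1+4e^{6\varepsilon n_1r}\log|\mathcal N|$ subspaces are needed to come within $2\tau$ of all of $\mathcal N$.

Finally, let $\mathcal N$ contain one admissible matrix from each cube of a grid of side $\delta$ that contains one. Every admissible matrix is within nuclear norm distance $\delta\sqrt{2n_1n_2r}$ of $\mathcal N$. Also $\log|\mathcal N|\le n_1n_2\log(3/\delta)\le n_1^2\log(3\sqrt{n_1})$. The number of subspaces is therefore at most $e^{7\varepsilon n_1r}$ when $n_1\ge C_\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/7$ completes the proof. ∎
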